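\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\newcommand{\tr}{\mathsf{trace}}

\title{A single square for a polynomial positivity question of Collins, Dykema, and Torres-Ayala}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
By factoring a geometric series, we write the coefficient of $t^2$ in $\tr((A+tB)^6)$, for real symmetric $A$ and $B$, as the squared norm of one matrix. This proves the sum of squares theorem of Green and Kim in a few lines, with the fewest squares possible.
\end{abstract}

\section{Introduction}

This note concerns the real form of a question raised by Collins, Dykema, and Torres-Ayala in~\cite{Collins}:
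\begin{question}\label{question:CDTA}
Let $m \geq r$ be even. Must $t^r$ have a non-negative coefficient in $\tr((A+tB)^m)$ for all real symmetric $n \times n$ matrices $A$ and $B$?
\end{question}
Lieb and Seiringer (see~\cite{LiebSeiringer}) showed that the corresponding assertion for positive semidefinite matrices, with no parity condition, is equivalent to the conjecture of Bessis, Moussa, and Villani in~\cite{BMV}, now a theorem of Stahl (see~\cite{Stahl}). Question~\ref{question:CDTA} also has a positive answer. Hein\"avaara (see~\cite[Theorem 1.4]{Heinavaara}) constructed a positive measure $\mu$ on $\mathbb{R}^2$ with $\tr((A+tB)^m)=m(m+1)\int (a+tb)^m\,d\mu(a,b)$ for $m \geq 1$, and one can compare coefficients.

A stronger demand is that the coefficient be a sum of squares of polynomials in the matrix entries. Kim, Miller, and Zinnel give such an expression for $(m,r)=(4,2)$ in~\cite{KimMillerZinnel}. The case $(m,r)=(6,2)$ is the main theorem of Green and Kim in~\cite{GreenKim}:

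\begin{theorem}\label{theorem:main}
Let $A$ and $B$ be real symmetric $n \times n$ matrices, and let $p$ be the coefficient of $t^2$ in $\tr((A+tB)^6)$. Then
\begin{equation}\label{equation:sos}
p = y^TUy + \sum_{1 \leq i < j \leq n} z_{(i,j)}^TRz_{(i,j)}
\end{equation}
for some constant positive semidefinite matrices $U$ and $R$, and some vectors $y$ and $z_{(i,j)}$ of real polynomials in the entries of $A$ and $B$. In particular, $p$ is a sum of squares of such polynomials.
\end{theorem}

The proof in~\cite{GreenKim} uses a computer check of $169$ monomial types, a generalized Schur complement for $R$, and tables of the first four powers of $U$. Shorter routes exist, because the theorem follows from any expression for $p$ as the trace of a sum of Hermitian squares in $A$ and $B$. Klep, McCullough, and Nelson (see~\cite[Theorem 3.1]{KMN}) obtain such expressions with any convex polynomial in place of the sixth power. The simplest earlier proof we know, and the closest to ours, is the degree six case of~\cite[Lemma 3.2]{Collins}, which in the Frobenius norm reads
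\begin{equation}\label{equation:two-squares}
p = 3\|BA^2\|^2 + 3\|BA^2+ABA\|^2.
\end{equation}
There the squares are supplied in advance and the check is left to the reader, who expands them and matches the result with the fifteen words in $p$, sorted up to rotation.

Our proof replaces this check with the factorization of $1+x+x^2+x^3+x^4$, which produces the square directly. The saving over~\eqref{equation:two-squares} is of course much smaller than the saving over~\cite{GreenKim}, and it comes at the price of irrational coefficients. In return, no words are sorted and no squares are guessed or expanded. One squared norm appears instead of two, giving $n^2$ real squares instead of $2n^2$, and $n^2$ is the minimum. The same argument also covers all even $m$, for which~\cite{Collins} has two formulas, depending on $m$ modulo $4$, with $\lfloor m/4 \rfloor+1$ squared norms.

Each ingredient is standard. The differentiation step is a form of an identity used by Hillar in~\cite{Hillar}. Left and right multiplication operators are a familiar tool for trace inequalities (see, e.g.,~\cite{Effros}). Pairing conjugate roots is the classical way to write a non-negative binary form as a sum of two squares. We have not found the resulting one-square identity in the literature.

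Section~\ref{section:definitions} gives our choice of $y$, $z_{(i,j)}$, $U$, and $R$, and Section~\ref{section:proof} proves~\eqref{equation:sos}, using none of the cited results. The remarks in Section~\ref{section:remarks} are not needed for the theorem. They treat general even $m$, prove minimality, and recover the particular integer matrices of~\cite{GreenKim}.

\subsection{Notation for left and right multiplication}

We give the complex $n \times n$ matrices the inner product $\langle X,Y\rangle=\tr(X^*Y)$, so that $\|X\|^2=\sum_{i,j}|X_{ij}|^2$. On this space, define the operators
\[ L(X)=AX \qquad\text{and}\qquad M(X)=XA. \]
They commute by associativity. They are self-adjoint because $A^*=A$ and the trace is cyclic.

\section{Definitions of the matrices and vectors}\label{section:definitions}

Let $\zeta=e^{2\pi\mathrm{i}/5}$ and
\[ H=\zeta A^2B-(\zeta^2+\zeta^3)ABA+\zeta^4BA^2. \]
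Since $\overline{\zeta^k}=\zeta^{5-k}$, the matrix $H$ is Hermitian. We take
\[
y=(H_{11},\dots,H_{nn})^T,\qquad
z_{(i,j)}=(\operatorname{Re}H_{ij},\ \operatorname{Im}H_{ij})^T,\qquad
U=3I_n,\qquad R=6I_2.
\]
The vectors consist of real cubic polynomials in the entries $a_{ij}$ of $A$ and $b_{ij}$ of $B$, and the two matrices are positive definite.

\section{Proof of identity \eqref{equation:sos}}\label{section:proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
The product rule and cyclicity give $\frac{d}{dt}\tr((A+tB)^6)=6\,\tr(B(A+tB)^5)$. Comparing coefficients of $t$, we get
\begin{equation}\label{equation:geometric}
p=3\sum_{k=0}^4\tr(BA^kBA^{4-k})=3\Big\langle B,\ \sum_{k=0}^4L^kM^{4-k}B\Big\rangle.
\end{equation}
As $L$ and $M$ commute and are self-adjoint, this geometric series factors as
\[
\sum_{k=0}^4L^kM^{4-k}=\prod_{k=1}^4(L-\zeta^kM)=D^*D,
\qquad\text{where } D=\zeta(L-\zeta M)(L-\zeta^2M).
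\]
Since $DB=H$ is Hermitian,
\[
p=3\|H\|^2=3\sum_{i}H_{ii}^2+6\sum_{i<j}|H_{ij}|^2,
\]
which is~\eqref{equation:sos}. It holds for all real values of the entries, so it is an identity of polynomials.
\end{proof}

\section{Remarks}\label{section:remarks}

\subsection{Other even exponents}

Let $m=2d+2$, and let $p_m$ be the coefficient of $t^2$ in $\tr((A+tB)^m)$. For $1 \leq k \leq d$, choose $c_k$ with $c_k^2=-e^{2\pi\mathrm{i}k/(m-1)}$, and put $D=\prod_{k=1}^d(\overline{c_k}L+c_kM)$. As in Section~\ref{section:proof},
\begin{equation}\label{equation:general}
p_m=\frac m2\Big\langle B,\ \sum_{k=0}^{2d}L^kM^{2d-k}B\Big\rangle=\frac m2\|DB\|^2.
\end{equation}
Each factor of $D$ sends Hermitian matrices to Hermitian matrices. Thus $p_m$ has the form~\eqref{equation:sos} with $U=\frac m2I_n$ and $R=mI_2$, and is a sum of $n+2\binom n2=n^2$ squares.

\subsection{The minimal number of squares}

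\begin{proposition}
For even $m\geq4$, the polynomial $p_m$ is not a sum of fewer than $n^2$ squares of real polynomials.
\end{proposition}
\begin{proof}
Suppose $p_m=f\cdot f$, where $f$ is a vector of $s$ real polynomials. Specialize $A$ to $\operatorname{diag}(x_1,\dots,x_n)$. By~\eqref{equation:general},
\[
f\cdot f=\sum_{i\leq j}g_{ij}b_{ij}^2,\qquad\text{where } g_{ii}=\binom m2x_i^{2d}\ \text{ and }\ g_{ij}=m\sum_{k=0}^{2d}x_i^kx_j^{2d-k}\ \text{ for } i<j.
\]
In a sum of real squares, the parts of highest or lowest degree in a given set of variables cannot cancel. Hence $f=\sum_{i\leq j}f_{ij}(x)b_{ij}$, where $f_{ij}\cdot f_{ij}=g_{ij}$, and $f_{ij}\cdot f_{kl}=0$ for $\{i,j\}\neq\{k,l\}$. For the same reason, $f_{ij}$ is homogeneous of degree $d$ and involves only $x_i$ and $x_j$. Let $V_{ij}\subseteq\mathbb{R}^s$ be the span of its coefficient vectors.

Distinct sets $\{i,j\}$ and $\{k,l\}$ share at most one index. So the product of a degree $d$ monomial in $x_i,x_j$ and a degree $d$ monomial in $x_k,x_l$ determines both factors, and $f_{ij}\cdot f_{kl}=0$ forces $V_{ij}\perp V_{kl}$. Each $V_{ii}$ is non-zero. For $i<j$, the form $g_{ij}$ has $2d>0$ distinct complex linear factors, so it is not a square and $\dim V_{ij}\geq2$. Therefore $s\geq n+2\binom n2=n^2$.
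\end{proof}

\subsection{The matrices of Green and Kim}

Green and Kim realize~\eqref{equation:sos} with vectors of monomials and integer matrices, which we denote by $\tilde y$, $\tilde z_{(i,j)}$, $\tilde U$, and $\tilde R$. Their choice can also be read off from~\eqref{equation:geometric}. Put
\[
K=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix}
\qquad\text{and}\qquad
w_{ij}=\begin{bmatrix}(A^2B)_{ij}\\(ABA)_{ij}\\(BA^2)_{ij}\end{bmatrix}.
\]
The matrix $K$ is positive definite, and its quadratic form at $(L^2,LM,M^2)$ is $2\sum_{k=0}^4L^kM^{4-k}$. Since $w_{ji}$ is $w_{ij}$ reversed, \eqref{equation:geometric} gives
\begin{equation}\label{equation:split}
p=\frac32\sum_iw_{ii}^TKw_{ii}+3\sum_{i<j}w_{ij}^TKw_{ij}.
\end{equation}
This is the identity~\eqref{equation:two-squares} of~\cite{Collins} with its terms regrouped. Writing it in monomials yields exactly the matrices of~\cite{GreenKim}, as we now show.

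\subsubsection{The matrix $\tilde R$}

The six blocks of $\tilde z_{(i,j)}$ list, in order, the monomials
\[
\begin{array}{lll}
a_{ij}^2b_{ij}, & a_{ij}a_{ik}b_{ik}\ \ (k\neq j), & a_{ij}a_{jl}b_{jl}\ \ (l\neq i),\\[3pt]
a_{ik}a_{jl}b_{kl}\ \ (k\neq j,\ l\neq i),\quad & a_{ik}a_{kl}b_{jl}\ \ (k\neq j),\quad & a_{jk}a_{kl}b_{il}\ \ (k\neq i).
\end{array}
\]
If $\sigma$ is the vector of the six block sums, then the definition of the matrix product gives $w_{ij}=C\sigma$, where
\[
C=\begin{bmatrix}1&0&1&0&1&0\\1&1&1&1&0&0\\1&1&0&0&0&1\end{bmatrix},
\qquad\text{so that}\qquad
3C^TKC=\begin{bmatrix}
30&21&21&12&9&9\\
21&18&12&9&3&9\\
21&12&18&9&9&3\\
12&9&9&6&3&3\\
9&3&9&3&6&0\\
9&9&3&3&0&6
\end{bmatrix}.
\]
These are the values that define the block constant matrix $\tilde R$. Hence $\tilde R$ is positive semidefinite, and $\tilde z_{(i,j)}^T\tilde R\tilde z_{(i,j)}=3w_{ij}^TKw_{ij}$.

\subsubsection{The matrix $\tilde U$}

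The vector $\tilde y$ lists the monomials $a_{\ell j}a_{\ell k}b_{jk}$. We index them by $(\ell;j,k)$, where $j$ and $k$ are unordered and indices may coincide. Let $\epsilon_{jk}$ be $1$ if $j\neq k$ and $\frac12$ if $j=k$. The monomial at $(\ell;j,k)$ has coefficient $\epsilon_{jk}(\delta_{ij}+\delta_{ik})$ in $\alpha_i=(A^2B)_{ii}$, and coefficient $\epsilon_{jk}\delta_{i\ell}$ in $\beta_i=\frac12(ABA)_{ii}$. Moreover,
\[ \tfrac32w_{ii}^TKw_{ii}=6(\alpha_i+\beta_i)^2+6\beta_i^2. \]
So the first term of~\eqref{equation:split} is $6\|F\tilde y\|^2$, where column $(\ell;j,k)$ of $F$ is $\epsilon_{jk}(e_\ell+e_j+e_k,\ e_\ell)\in\mathbb{R}^{2n}$ and $e_1,\dots,e_n$ is the standard basis of $\mathbb{R}^n$. The positive semidefinite matrix $6F^TF$ has entries
\[
6\epsilon_{jk}\epsilon_{j'k'}\big((e_\ell+e_j+e_k)\cdot(e_{\ell'}+e_{j'}+e_{k'})+\delta_{\ell\ell'}\big).
\]
The indices written $(\{\ell,j,k\},\ell)$, $(i,j)$, and $(\hat i,\hat j)$ in~\cite{GreenKim} are our $(\ell;j,k)$, $(i;i,j)$, and $(\hat j;\hat i,\hat i)$. Substituting them gives the six submatrices in~\cite[Section 2.2]{GreenKim}. For instance, the nine cases defining $S_{23}$ there are the values of $12\delta_{i\hat i}+9\delta_{i\hat j}+6\delta_{j\hat i}+3\delta_{j\hat j}$. Thus $\tilde U=6F^TF$, and~\eqref{equation:split} is~\eqref{equation:sos} for the original choice of matrices and vectors.

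\subsubsection{The spectrum of $\tilde U$}

This factorization also confirms the eigenvalue multiplicities suggested in~\cite{GreenKim} and supplies the eigenvectors left open there. Let $n\geq2$, let $\nu=n(2n-1)/4$, and let $J$ be the $n\times n$ matrix of ones. The non-zero eigenvalues of $\tilde U$ are those of $6FF^T$, and summing over the columns of $F$ gives
\[
FF^T=\begin{bmatrix}(\nu+n(n-1))I+(3n-1)J&\ \nu I+(n-\frac12)J\\[2pt] \nu I+(n-\frac12)J&\nu I\end{bmatrix}.
\]
On pairs of constant vectors, $6FF^T$ acts as $6\nu\left[\begin{smallmatrix}9&3\\3&1\end{smallmatrix}\right]$, whose only non-zero eigenvalue is $15n(2n-1)$. On pairs of vectors with coordinate sum zero, it acts as $6\left[\begin{smallmatrix}\nu+n(n-1)&\nu\\\nu&\nu\end{smallmatrix}\right]$, whose characteristic polynomial is
\[ q(x)=x^2-3n(4n-3)x+9n^2(n-1)(2n-1). \]
Thus the characteristic polynomial of $\tilde U$ is a power of $x$ times $(x-15n(2n-1))\,q(x)^{n-1}$. For a root $\lambda$ of $q$, the last $2\times2$ matrix has the eigenvector $(\lambda-6\nu,\,6\nu)$. Applying $F^T$, we find that the $\lambda$-eigenspace of $\tilde U$ consists of the vectors with $(\ell;j,k)$-entry
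\[ \epsilon_{jk}\big(\lambda v_\ell+(\lambda-6\nu)(v_j+v_k)\big),\qquad\text{where } v_1+\dots+v_n=0. \]

\end{document}
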